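\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbra}[1]{|#1\rangle\langle#1|}

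\begin{document}
\title{Deterministic codes for classical-quantum multiple access channels with a cost-constrained entangled jammer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the classical-quantum arbitrarily varying multiple access channel (CQ-AVMAC) when the senders and the jammer obey cost constraints and no randomness is shared. There are $T$ senders with finite alphabets and a finite-dimensional quantum output. At each use the jammer picks a parameter from an arbitrary set, at a bounded cost. It also supplies a finite-dimensional quantum system, which may be entangled across uses.
For every positive jamming budget, apart from at most $2^T-1$ threshold values, we give a single-letter formula for the deterministic code capacity region under average error. The formula includes the faces on which some rates vanish.
A second formula, again with at most $2^T-1$ exceptional budgets, holds for encoders with private randomness under both average and maximal error.
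For an unconstrained jammer there is no exception, and all senders can have positive rates if and only if no nonempty set of senders is symmetrizable.
Under a cost constraint, a shared key cannot in general be replaced by a prefix code. We therefore construct the decoder directly. It combines a universal multiple independence test with pairwise comparisons of codewords, by means of an operator inequality that does not require the comparisons to be transitive.
\end{abstract}

\section{Introduction}
\subsection{Arbitrarily varying channel and cost constraints}
An arbitrarily varying channel (AVC) \cite{BBT} models a jammer who knows the code and may change the channel at every use. If the sender and the receiver share no secret key, the capacity can vanish, because the jammer may be able to imitate the sender. Ahlswede \cite{Ahl78} showed that the keyless capacity is either zero or equal to the capacity with a key. His proof transmits a short key in a prefix of the block. Ericson \cite{Eri} and Csisz\'ar and Narayan \cite{CN} identified the first alternative with symmetrizability.

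This picture changes when the jammer has limited power. It can spend its budget on the prefix, and the dichotomy is false. Csisz\'ar and Narayan \cite{CN} determined the capacity, except at one threshold budget, with a decoder that lists the plausible codewords and then compares them in pairs. Their rule examines the joint type of the output with two codewords. A quantum output has no such joint type, and measuring it letter by letter loses rate.

For classical-quantum channels, the unconstrained problem was treated by Ahlswede and Blinovsky \cite{AB}. Boche, Deppe, N\"otzel and Winter \cite{BDNW} allowed the jammer to use entangled states. They proved the dichotomy in that setting and asked for a criterion that decides between its two alternatives. Cao, Yao and Berta \cite{CYB} treated such jammers in any dimension when randomness is shared.

\subsection{Arbitrarily varying multiple access channel and its quantum extension}
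For two classical senders, the dichotomy is due to Jahn \cite{Jahn}. Gubner \cite{Gub} found three symmetrizability conditions, and Ahlswede and Cai \cite{AC} proved that they are the only obstructions. Related conditions for many unconstrained classical users appear in \cite{SBDP}. Under cost constraints, the two-sender region was obtained by Gubner and Hughes \cite{GH} with keys, and by Pereg and Steinberg \cite{PS} without keys.

Dasgupta, Warsi and Hayashi \cite{DWH} brought the model to quantum outputs. They built universal decoders from multiple independence tests and derandomized them, for two senders, by the prefix argument. Their jammer is classical and unconstrained. An infinite parameter set has to satisfy a finite domination assumption and a smoothness assumption. They also state, without proof, that $2^T-1$ symmetrizability conditions govern the case of $T$ senders.

We solve the keyless problem for any number of senders, with cost constraints, an arbitrary parameter set and a finite-dimensional entangled jammer, at all but finitely many budgets. The unconstrained case proves the statement on $T$ senders, and it answers the question of \cite{BDNW} for classical inputs. Table \ref{tab} relates this result to earlier studies.

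\begin{table}[ht]
\caption{Capacity results without shared randomness}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Reference & Senders & Output & Jammer & Cost constraints\\ \hline
\cite{CN} & 1 & classical & classical, finite & yes\\ \hline
\cite{Jahn,Gub,AC} & 2 & classical & classical, finite & no\\ \hline
\cite{PS} & 2 & classical & classical, finite & yes\\ \hline
\cite{AB} & 1 & quantum & classical, finite & no\\ \hline
\cite{BDNW} (dichotomy only) & 1 & quantum & entangled, finite-dimensional & no\\ \hline
\cite{DWH} & 2 & quantum & classical, with regularity assumptions & no\\ \hline
Theorem \ref{main} & any & quantum & any parameter set, and entangled finite-dimensional & yes\\ \hline
\end{tabular}
\end{table}

\subsection{Approach of independence tests and pairwise tests}
We keep the principle of \cite{CN}: a message is decoded if it passes an independence test and beats every other message that passes. Three difficulties arise.

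First, the independence tests of different messages do not commute, and the relation ``beats'' has cycles. Hence there is no order in which to test the messages one after another. We obtain a measurement from an isometry between two families of vectors with equal Gram matrices. This device is familiar from quantum query complexity \cite{LMRSS,BJY}.

Second, the jammer may imitate some senders and leave the others alone. So we need one test that meets the conditions for all sets of senders at once. Simultaneous tests and decoders were constructed by Sen \cite{Sen} and later in \cite{DWH,Wilde,KN}. We need operator inequalities on the original output space, and we derive them from the same isometry.

Third, an entangled jammer has no state sequence on which one can condition. As in \cite{BDNW}, we regard the error as an observable on the jammer's system. We then apply the operator Chernoff bound to one codebook at a time, in the spirit of the polynomial concentration of Kim and Vu \cite{KV}.

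Section \ref{S2} states the results, and Section \ref{S3} collects notations and facts. Sections \ref{S4} and \ref{S5} construct the measurement and the simultaneous test. Section \ref{S6} evaluates the tests against the jammer. Sections \ref{S7} and \ref{S8} prove achievability and the converse.

\section{Formulation and main results}\label{S2}
\subsection{Formulation}
\begin{definition}[Channel]
Let $\cX=\cX_1\times\cdots\times\cX_T$ be a finite set, let $J$ and $B$ be finite-dimensional quantum systems, and let $\cS$ be any nonempty set. A CQ-AVMAC is a family of quantum channels $\cN_{x,s}$ from $J$ to $B$, with $x\in\cX$ and $s\in\cS$. An attack is a pair $(s^n,\sigma)$, where $s^n\in\cS^n$ and $\sigma$ is a state on $J^{\otimes n}$. On input $x^n$ the output is $(\bigotimes_i\cN_{x_i,s_i})(\sigma)$.
\end{definition}

The model of \cite{DWH} is the case $\dim J=1$. The costs are functions $c_k:\cX_k\to[0,\infty)$, a bounded function $h:\cS\to[0,\infty)$ and an operator $H\succeq0$ on $J$. We normalize them so that $\min c_k$, $\inf h$ and the least eigenvalue of $H$ are zero. The budgets $\Gamma_1,\dots,\Gamma_T$ and $\Lambda$ are positive real numbers. An attack is \emph{admissible} if $\sigma$ is supported on the spectral subspace where $\sum_i(h(s_i)+H_i)\le n\Lambda$.

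\begin{definition}[Codes]
Sender $k$ maps a message in $[M_k]$ to a word $\bx_k\in\cX_k^n$ with $\sum_ic_k(x_{k,i})\le n\Gamma_k$. The map is either deterministic or uses private randomness, which is unknown to all other parties. The receiver estimates all messages with a POVM. A rate tuple $R$ is achievable if there are codes with $\liminf n^{-1}\log M_k\ge R_k$ whose error tends to zero uniformly over admissible attacks. The closure of the set of achievable tuples is denoted by $\cR_d$ for deterministic encoders and average error. For private randomness it is denoted by $\cR_p$ under average error and by $\cR_p^{\max}$ under maximal error.
\end{definition}

\subsection{Capacity regions}
Let $\cK$ be the closed convex hull of the points $\big((\cN_{x,s}(\sigma))_{x\in\cX},\,h(s)+\tr H\sigma\big)$, where $s\in\cS$ and $\sigma$ is a state on one copy of $J$. This set is compact. We write the components of $\omega\in\cK$ as $\rho_{x,\omega}$ and $\ell(\omega)$.

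Let $p=p_1\times\cdots\times p_T$ be a product distribution on $\cX$ and let $\emptyset\ne V\subseteq[T]$. We denote by $I_V(p,\omega)$ the information $I[X_V;B|X_{V^c}]$ of the state $\sum_xp(x)\ketbra{x}\otimes\rho_{x,\omega}$.

\begin{definition}[Symmetrization cost]
A family $(\omega_a)_{a\in\supp\,p_V}$ in $\cK$ \emph{symmetrizes} $V$ under $p$ if
\begin{equation}
\rho_{(a,y),\omega_{a'}}=\rho_{(a',y),\omega_a}\quad\text{for all }a,a'\in\supp\,p_V,\ y\in\supp\,p_{V^c}.\label{sym}
\end{equation}
We let $\lambda_V(p)$ be the minimum of $\sum_ap_V(a)\ell(\omega_a)$ over such families, and $\lambda_V(p)=\infty$ if there is none.
\end{definition}

An \emph{input law} $P$ consists of a positive distribution $q$ on a finite set $\cU$ and product distributions $p^u$, with $\sum_uq(u)\sum_{x_k}p^u_k(x_k)c_k(x_k)\le\Gamma_k$ for all $k$. We set
\begin{align}
I_V(P,\Lambda)&:=\min\Big\{\sum_uq(u)I_V(p^u,\omega_u):\ \omega_u\in\cK,\ \sum_uq(u)\ell(\omega_u)\le\Lambda\Big\},\\
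\Lambda_V(P)&:=\sum_uq(u)\lambda_V(p^u).
\end{align}
Let $\emptyset\neq A\subseteq[T]$. We say that $P$ \emph{protects} $A$ if $\Lambda_V(P)>\Lambda$ for every $V$ that meets $A$. We say that $P$ is \emph{frozen outside} $A$ if $p_k^u$ is a point mass for all $u$ and all $k\notin A$. With $R_V:=\sum_{k\in V}R_k$, define
\begin{equation*}
\cR_A(P):=\big\{R\in[0,\infty)^T:\ R_k=0\text{ for }k\notin A,\ \ R_V\le I_V(P,\Lambda)\text{ for }\emptyset\ne V\subseteq A\big\}.
\end{equation*}
Let $\cR_p^\star$ be the closure of the union of $\{0\}$ and all $\cR_A(P)$ for which $P$ protects $A$. Define $\cR_d^\star$ in the same way, with the extra requirement that $P$ be frozen outside $A$. The threshold budgets are
\begin{equation*}
\Lambda_A^p:=\sup_P\min_{V\cap A\ne\emptyset}\Lambda_V(P),\qquad
\Lambda_A^d:=\sup_{P\text{ frozen outside }A}\ \min_{V\cap A\ne\emptyset}\Lambda_V(P).
\end{equation*}
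They do not depend on $\Lambda$.

\begin{theorem}\label{main}
For every $\Lambda>0$ we have $\cR_d\supseteq\cR_d^\star$ and $\cR_p\supseteq\cR_p^{\max}\supseteq\cR_p^\star$. Moreover:
\begin{itemize}
\item[(i)] if $\Lambda\ne\Lambda_A^d$ for every nonempty $A$, then $\cR_d=\cR_d^\star$;
\item[(ii)] if $\Lambda\ne\Lambda_A^p$ for every nonempty $A$, then $\cR_p=\cR_p^{\max}=\cR_p^\star$.
\end{itemize}
In $\cR_d^\star$ and $\cR_p^\star$ it suffices to take $|\cU|<2^{T+1}+T$.
\end{theorem}

The formulas depend on the jammer only through $\cK$. Thus, away from the thresholds, entanglement across channel uses does not shrink the regions.

\begin{corollary}\label{pos}
Let $\Lambda^*:=\Lambda^p_{[T]}=\Lambda^d_{[T]}$.
\begin{itemize}
\item[(i)] If $\Lambda<\Lambda^*$, then $\cR_d$ has nonempty interior. If $\Lambda>\Lambda^*$, then $\cR_p$ has empty interior.
\item[(ii)] Suppose that the jammer is unconstrained, that is, $h=0$ and $H=0$. Then all the equalities of Theorem \ref{main} hold. The interior of $\cR_d$ is nonempty if and only if no nonempty $V$ is symmetrizable under the uniform distribution on $\cX$.
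\end{itemize}
\end{corollary}

\begin{remark}[Modulating an untrusted source]
Let two senders apply the Pauli operators $X^{x_1}$ and $Z^{x_2}$ to a qubit supplied by the jammer. Take $c_k(x_k)=x_k$, $\Gamma_k\le1/2$ and $H=\bbI-\ketbra{\psi}$. Write $U_a$ for the Pauli operator applied by the senders in $V$ on input $a$. Condition \eqref{sym} says that the jammer's states have the form $U_a\sigma U_a^\dagger$. Hence $\lambda_V(p)=1-\|\sum_ap_V(a)U_a\ketbra{\psi}U_a^\dagger\|$. This is concave in $p_V$ and does not decrease when $V$ grows. With $r_1=\langle\psi|X|\psi\rangle$ and $r_2=\langle\psi|Z|\psi\rangle$, we get
\[
\Lambda^*=\min_{k=1,2}\tfrac12\Big(1-\sqrt{1-4\Gamma_k(1-\Gamma_k)(1-r_k^2)}\Big).
\]
\end{remark}

\section{Notations and Facts}\label{S3}
Logarithms are natural. A \emph{test} is an operator between $0$ and $\bbI$. We write $|X|^2=X^\dagger X$, and $\{Z>r\}$ denotes a spectral projector. For index tuples $m$ and $m'$, $V(m,m')$ is the set of coordinates in which they differ. The symbol $\bbE_{\bx_V}$ averages over the words of the senders in $V$, with the other words fixed. Statements about all words refer to words of positive probability.

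\begin{fact}[Universal states \cite{Hay09,DWH}]\label{schur}
Let $\rho_{U,m}$ be the uniform mixture of the normalized Schur--Weyl isotypic projectors on $(\bbC^d)^{\otimes m}$. Let $a^b$ be a word over at most $|\cX|$ letters. Define $\widehat\rho_{a^b}$ by placing $\rho_{U,m}$ on the positions of each letter, where $m$ is the number of its occurrences. The states $\widehat\rho_{a^b}$ are invertible and covariant under permutations. If a state $\rho$ is invariant under the permutations that fix $a^b$, then $\rho$ commutes with $\widehat\rho_{a^b}$ and $\rho\preceq\nu_b\widehat\rho_{a^b}$, where $\nu_b:=(b+1)^{|\cX|d^2}$.
\end{fact}

\begin{fact}[Operator Chernoff bound \cite{AW,Tropp}]\label{chernoff}
If $Y_1,\dots,Y_m$ are i.i.d.\ tests on $\bbC^N$ with $\sum_i\bbE Y_i\preceq\bbI$, then $\Pr\{\sum_iY_i\not\preceq L\bbI\}\le Ne^{2-L}$.
\end{fact}

\begin{fact}[Gentle measurement \cite{Win}]\label{gentle}
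If a projector $Q$ and a state $\sigma$ satisfy $\tr Q\sigma\ge1-\eps$, then $\|\sigma-Q\sigma Q\|_1\le\sqrt{8\eps}$.
\end{fact}

The mixture $(1-\gamma)P+\gamma P^*$ of two input laws is formed on the disjoint union of their sets $\cU$. The quantity $\Lambda_V$ is affine under this operation. The next two lemmas are shown in Appendices \ref{A1} and \ref{A2}.

\begin{lemma}\label{elem}
The following hold.
\begin{itemize}
\item[(i)] $I_V(P,\Lambda)=\max_{\mu\ge0}\{\sum_uq(u)\phi_u^V(\mu)-\mu\Lambda\}$, where $\phi^V_u(\mu):=\min_{\omega\in\cK}\{I_V(p^u,\omega)+\mu\ell(\omega)\}$.
\item[(ii)] For $\gamma\in(0,1)$ we have $I_V(P,(1-\gamma)\Lambda)\le I_V(P,\Lambda)+\gamma\log|\cX|$ and $I_V((1-\gamma)P+\gamma P^*,\Lambda)\ge I_V(P,\Lambda)-\gamma\log|\cX|$.
\item[(iii)] If $\Lambda_V(P)>\Lambda$, then $I_V(P,\Lambda)>0$.
\item[(iv)] The bound on $|\cU|$ in Theorem \ref{main} holds.
\end{itemize}
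\end{lemma}

\begin{lemma}\label{sample}
Let $z_1,\dots,z_r$ be independent random variables, each taking at most $Z$ values. Let $Y(z_1,\dots,z_r)\succeq0$ act on $\bbC^N$. Suppose that, for some $a>0$,
\begin{equation}
\Big(\prod_{j\in I}M_j\Big)\bbE_{z_I}Y\preceq a\bbI\label{hyp}
\end{equation}
for every $I\subseteq[r]$, including $I=\emptyset$, and for all values of the other variables. For each $j$ draw at most $M_j$ copies of $z_j$, all independent. Then the sum of $Y$ over all $r$-tuples of copies is at most $aL^r\bbI$, except with probability $r(Z+1)^rNe^{2-L}$.
\end{lemma}

\section{Construction of a measurement from pairwise tests}\label{S4}
\begin{lemma}\label{iso}
Let $\cM$ be a finite set and let $\cH,\cG$ be finite-dimensional Hilbert spaces. Suppose that $S_m:\cH\to\cH$ and $E_m,F_m:\cH\to\cG$ satisfy
\begin{equation}
E_{m'}^\dagger F_m+F_{m'}^\dagger E_m=(1-\delta_{m,m'})S_{m'}^\dagger S_m\qquad(m,m'\in\cM).\label{gram}
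\end{equation}
Then for every $\eps>0$ there is a POVM $\{D_m\}$ on $\cH$ such that, for all $m$,
\[
\bbI-D_m\preceq2\big(|\bbI-S_m|^2+\eps|E_m|^2+\eps^{-1}|F_m|^2\big).
\]
\end{lemma}
\begin{proof}
After rescaling $E_m$ and $F_m$, we may take $\eps=1$. Put $C_m^\pm=(E_m\pm F_m)/\sqrt2$. Then \eqref{gram} becomes
\[
S_{m'}^\dagger S_m+(C^-_{m'})^\dagger C^-_m=\delta_{m,m'}S_{m'}^\dagger S_m+(C^+_{m'})^\dagger C^+_m .
\]
So the assignment $S_mv\oplus C_m^-v\mapsto(\ket m\otimes S_mv)\oplus C_m^+v$, for $m\in\cM$ and $v\in\cH$, preserves inner products. It extends to an isometry $U:\cH\oplus\cG\to(\bbC^{\cM}\otimes\cH)\oplus\cG$.

Our measurement applies $U$ to $v\oplus0$ and measures the projectors $P_m$ onto $\ket m\otimes\cH$. If none of them occurs, it returns an arbitrary index. We have
\[
v\oplus0=(S_mv\oplus C_m^-v)+\big((\bbI-S_m)v\oplus(-C_m^-v)\big).
\]
Therefore
\[
\langle v|(\bbI-D_m)|v\rangle\le\|(\bbI-P_m)U(v\oplus0)\|^2\le2\|C_m^+v\|^2+2\|(\bbI-S_m)v\|^2+2\|C_m^-v\|^2 .
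\]
Finally, $|C_m^+|^2+|C_m^-|^2=|E_m|^2+|F_m|^2$.
\end{proof}

In the next statement, $\bbT_m$ tests whether $m$ is plausible, and $\Theta_{m,m'}$ is the event that $m$ fails to beat $m'$. The tests $\bbT_m$ need not commute with one another.

\begin{corollary}\label{tour}
Let $\bbT_m$ be tests. For $m\neq m'$, let $\Theta_{m,m'}$ be projectors that commute with one another and with all the tests, and suppose that $\Theta_{m,m'}+\Theta_{m',m}\succeq\bbI$. Then for every $\eps>0$ there is a POVM with
\begin{equation}
\bbI-D_m\preceq2(\bbI-\bbT_m)+2\eps\bbI+\frac2\eps\sum_{m'\ne m}\Theta_{m,m'}\bbT_m\bbT_{m'}\bbT_m .\label{toureq}
\end{equation}
\end{corollary}
\begin{proof}
Put $\bar\Theta_{m,m'}=\Theta_{m,m'}-\frac12\Theta_{m,m'}\Theta_{m',m}$, so that $\bar\Theta_{m,m'}+\bar\Theta_{m',m}=\bbI$. Take
\[
S_m=\bbT_m,\qquad E_m=\ket m\otimes\bbI,\qquad F_m=\sum_{m'\ne m}\ket{m'}\otimes\bbT_{m'}\bar\Theta_{m,m'}\bbT_m .
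\]
For $m\ne m'$ the left side of \eqref{gram} is $\bbT_{m'}(\bar\Theta_{m,m'}+\bar\Theta_{m',m})\bbT_m=\bbT_{m'}\bbT_m$. For $m=m'$ it is zero. Now apply Lemma \ref{iso}, using $\bar\Theta_{m,m'}^2\preceq\Theta_{m,m'}$ and the inequality $X^2\preceq X$ for tests.
\end{proof}

\section{Simultaneous Test for Multiple Independence Testing}\label{S5}
The following lemma merges the tests for different sets of senders into one test. It does not refer to any channel or state.

\begin{lemma}\label{simul}
Let $\bx=(\bx_k)_{k\in A}$ be independent finite random variables, with $|A|\le T$. Let $N_k$ be positive integers and $N_V=\prod_{k\in V}N_k$. For each nonempty $V\subseteq A$, let $\Pi^V_\bx$ be tests with $\bbE_{\bx_V}\Pi_\bx^V\preceq\beta N_V^{-1}\bbI$. Then for every $\eps>0$ there are tests $\bbT_\bx$ such that
\begin{align}
\bbE_{\bx_V}\bbT_\bx&\preceq N_V^{-1}\bbI\qquad\text{for every nonempty }V\subseteq A,\label{s1}\\
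\bbI-\bbT_\bx&\preceq2\cdot3^T\Big(\eps\bbI+\frac\beta\eps\bbI+\frac1\eps\sum_V(\bbI-\Pi_\bx^V)\Big).\label{s2}
\end{align}
\end{lemma}
\begin{proof}
For each $k$ draw $N_k$ independent copies of $\bx_k$. An index tuple $m$ selects a tuple $\bx(m)$, and we write $\Pi_m^V=\Pi^V_{\bx(m)}$. Define
\[
\xi_m^{V,\pm}=\bigotimes_{k\in V}(\ket0\pm\ket{m_k})\otimes\bigotimes_{k\in A\setminus V}\ket{m_k}.
\]
These vectors have squared norm $2^{|V|}$. The inner product $\langle\xi_{m'}^{V,+}|\xi_m^{V,-}\rangle$ is $1$ if $V(m,m')=V$ and $0$ otherwise. Take $S_m=\bbI$ and
\begin{align*}
E_m&=(\ket m\otimes\bbI)\oplus\bigoplus_V(\xi_m^{V,+}\otimes\bbI),\\
2F_m&=\Big(\sum_{m'\ne m}\ket{m'}\otimes\Pi_{m'}^{V(m,m')}\Big)\oplus\bigoplus_V\big(\xi_m^{V,-}\otimes(\bbI-\Pi_m^V)\big).
\end{align*}
Then $E_m^\dagger F_m=0$. For $m'\neq m$ and $V=V(m,m')$ we have $2E_{m'}^\dagger F_m=\Pi_{m'}^V+\bbI-\Pi_m^V$. Hence \eqref{gram} holds. Since $|E_m|^2=3^{|A|}\bbI$, Lemma \ref{iso} gives a POVM with
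\begin{equation}
\bbI-D_m\preceq2\cdot3^T\eps\bbI+\frac1{2\eps}\Big(\sum_{m'\ne m}\Pi_{m'}^{V(m,m')}+2^T\sum_V(\bbI-\Pi_m^V)\Big).\label{aux}
\end{equation}
As in meta-converse arguments \cite{Mat}, we turn this decoder into a test:
\[
\bbT_\bx:=N_A^{-1}\sum_m\bbE[D_m\mid\bx(m)=\bx].
\]
Given $\bx(m)=\bx$, the first sum in \eqref{aux} has mean at most $2^T\beta\bbI$. This gives \eqref{s2}. Also,
\[
\bbE_{\bx_V}\bbT_\bx=N_A^{-1}\sum_{m_{A\setminus V}}\bbE\Big[\sum_{m_V}D_m\Bigm|\bx_{A\setminus V}(m_{A\setminus V})=\bx_{A\setminus V}\Big].
\]
Since $\sum_{m_V}D_m\preceq\bbI$, this gives \eqref{s1}.
\end{proof}

\section{Tests against a cost-constrained entangled jammer}\label{S6}
\subsection{Preparation}\label{prep}
In this section and the next, $P$ protects $A$ and satisfies the input constraints strictly. We fix rates $R_k>0$ for $k\in A$, and $\gamma>0$, such that
\begin{equation}
R_V+(T+5)\gamma\le I_V(P,\Lambda)\qquad(\emptyset\ne V\subseteq A).\label{slack}
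\end{equation}

\subsubsection{Sampling the output}
Fix an informationally complete POVM $\{O_z\}_{z\in\cZ}$ on $B$. The receiver applies to each output the channel
\[
\rho\mapsto(1-\eta)\rho\oplus\eta\sum_z\tr[O_z\rho]\ketbra z ,
\]
whose output system is $\widetilde B=B\oplus\bbC^{\cZ}$. Each position thus carries a classical label, which is either some $z\in\cZ$ or the symbol $\bot$ for the summand $B$. We call the sequence of labels the \emph{record}. Functions of the record are regarded as operators on $\widetilde B^{\otimes n}$. With $d=\dim\widetilde B$ in Fact \ref{schur}, we choose $\eta\in(0,1)$ and an integer $b$ such that
\begin{equation}
\eta\log|\cX|+b^{-1}\log\nu_b\le\gamma .\label{etab}
\end{equation}

\subsubsection{Reduction to a finite-dimensional jammer}
We may assume that $b$ divides $n$. Indeed, surplus positions can be filled with letters of zero cost and ignored, which raises the jammer's budget per position by $O(1/n)$.

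Partition $\cS$ into $e^{O(n)}$ cells, within which $h(s)$ and the channels $\cN_{x,s}$ vary by at most $e^{-n}$, the latter in diamond norm. Replacing each $s_i$ by a representative of its cell changes the output and the total cost by at most $ne^{-n}$. We now include the representative in the jammer's quantum system, as a register that the channel measures, and we include $h$ in $H$.

It is therefore enough to treat a purely quantum jammer of dimension $e^{O(n)}$ per use, with a budget $\Lambda_n\to\Lambda$. Every one-use state of this jammer defines a point of $\cK$. Let $\widetilde\cN_x$ be its channel followed by the sampling, and let $\widetilde\cN_\bx$ be the tensor product along $\bx$. Let $\Phi_\bx(Y)$ be the compression of $\widetilde\cN_\bx^\dagger(Y)$ to the admissible subspace. The maps $\Phi_\bx$ are positive and unital, and they take values in matrices of size $N=e^{O(n^2)}$.

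\subsubsection{Random words}
Split the positions into blocks of length $b$. Give each block a label $u\in\cU$, with frequencies tending to $q$. In the random tuple $\bx=(\bx_k)_{k\in[T]}$, the positions are independent, and a position in a block labelled $u$ has distribution $p^u$.

Both kinds of tests will be evaluated with the following bound. Its constants do not depend on the dimension of the jammer.

\begin{lemma}\label{conc}
Partition the positions into groups. For group $j$, let $H_{(j)}$ be its total cost operator. Let $Z_j$ be a Hermitian operator on its outputs that depends only on its input letters, with $\|Z_j\|\le C$. Suppose that $\mu\ge0$ and
\[
\bbE\,\tr[Z_j\widetilde\cN_\bx(\sigma)]+\mu\tr[H_{(j)}\sigma]\ge\zeta_j
\]
for every $j$ and every jammer state $\sigma$, admissible or not. Then for $0<t\le C$,
\[
\bbE\,\Phi_\bx\Big(\Big\{\sum_jZ_j\le\sum_j\zeta_j-n(\mu\Lambda_n+t)\Big\}\Big)\preceq e^{-nt^2/(4C^2)}\bbI .
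\]
\end{lemma}
\begin{proof}
Put $\theta=t/(2C^2)$. On the jammer's systems in group $j$ we have
\[
\bbE\,\widetilde\cN_\bx^\dagger(e^{-\theta Z_j})\overset a\preceq(1+\theta^2C^2)\bbI+\theta(\mu H_{(j)}-\zeta_j)\preceq\exp\big(\theta^2C^2+\theta(\mu H_{(j)}-\zeta_j)\big),
\]
where $a$ uses the hypothesis and $e^{-y}\le1-y+y^2$ for $|y|\le1$. There are at most $n$ groups, and their inputs are independent. Taking the tensor product and compressing to the admissible subspace gives
\[
\bbE\,\Phi_\bx\big(e^{-\theta\sum_jZ_j}\big)\preceq\exp\Big(n\theta^2C^2+\theta\big(n\mu\Lambda_n-\sum_j\zeta_j\big)\Big)\bbI .
\]
The claim follows from $\{Z\le r\}\preceq e^{\theta(r-Z)}$.
\end{proof}

\subsection{Universal independence tests}
We use the likelihood ratios of \cite{Hay09,DWH} on each block. For $\emptyset\neq V\subseteq A$ and a block with input $x^b$, put
\[
Z^V:=\log\widehat\rho_{x^b}-\log\widehat\rho_{x^b_{V^c}} .
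\]
The two states commute by Fact \ref{schur}. The state $\bbE_{x_V^b}\widehat\rho_{x^b}$ is invariant under the permutations that fix $x^b_{V^c}$, so the same fact gives $\bbE_{x^b_V}e^{Z^V}\preceq\nu_b\bbI$. Summing over the blocks, define
\[
\Pi^V_\bx:=\Big\{\sum_jZ_j^V>n\big(R_V+(T+2)\gamma\big)\Big\}.
\]
From $\{Z>r\}\preceq e^{Z-r}$ and \eqref{etab} we obtain
\begin{equation}
\bbE_{\bx_V}\Pi_\bx^V\preceq e^{-n(R_V+(T+1)\gamma)}\bbI .\label{II}
\end{equation}

Next we bound the mean of $Z^V$ on a block labelled $u$. This mean is unchanged when the jammer's state $\sigma$ on the block is permuted, so we may take $\sigma$ permutation invariant. Let $\omega\in\cK$ be the point defined by its one-use marginal, and let $\mu$ be optimal in Lemma \ref{elem}(i). Then
\begin{align*}
\bbE\,\tr[Z^V\widetilde\cN_{x^b}(\sigma)]&\overset a\ge I[X_V^b;\widetilde B^b|X^b_{V^c}]-\log\nu_b
\overset b\ge\sum_{i=1}^bI[X_{V,i};\widetilde B_i|X_{V^c,i}]-\log\nu_b\\
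&\overset c\ge b\big(I_V(p^u,\omega)-\gamma\big)\ge b\big(\phi_u^V(\mu)-\gamma\big)-\mu b\,\ell(\omega).
\end{align*}
Step $a$ uses $\widetilde\cN_{x^b}(\sigma)\preceq\nu_b\widehat\rho_{x^b}$ for the first logarithm and nonnegativity of relative entropy for the second. Step $b$ is the chain rule and data processing for independent inputs, as in \cite{CYB}. Step $c$ follows from \eqref{etab}, because the sampling retains at least a fraction $1-\eta$ of the information.

Since $b\,\ell(\omega)$ is the mean cost of the block, Lemma \ref{conc} applies with $\zeta_j=b(\phi^V_{u_j}(\mu)-\gamma)$. Here $\sum_j\zeta_j-n\mu\Lambda_n=n(I_V(P,\Lambda)-\gamma+o(1))$. Taking $t=\gamma$ and using \eqref{slack}, we find $c_0\in(0,\gamma)$ such that, for large $n$,
\begin{equation}
\bbE\,\Phi_\bx(\bbI-\Pi_\bx^V)\preceq e^{-c_0n}\bbI .\label{I}
\end{equation}

\subsection{Pairwise tests}
The comparison of two codewords comes from the dual of the program that defines $\lambda_V$.

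\begin{lemma}\label{dual}
Let $p$ be a product distribution and let $\zeta<\lambda_V(p)$ be real. There is a real function $g(a,a',y,z)=-g(a',a,y,z)$ such that, for all $a'\in\supp\,p_V$ and $\omega\in\cK$,
\begin{equation}
\Psi_g(a',\omega):=\ell(\omega)+\sum_{a,y,z}p_V(a)p_{V^c}(y)\,g(a,a',y,z)\,\tr[O_z\rho_{(a,y),\omega}]\ge\zeta .\label{score}
\end{equation}
\end{lemma}
\begin{proof}
Consider $\sum_{a'}p_V(a')\Psi_g(a',\omega_{a'})$, which is affine in the antisymmetric function $g$ and in the family $(\omega_{a'})$. Since the POVM is informationally complete, the part linear in $g$ vanishes identically if and only if \eqref{sym} holds. So the supremum over $g$ is the cost of the family if it symmetrizes $V$, and is $\infty$ otherwise.

The families form a compact convex set. By Sion's minimax theorem \cite{Sion}, some $g_0$ satisfies $\sum_{a'}p_V(a')f(a')\ge\zeta$, where $f(a'):=\min_\omega\Psi_{g_0}(a',\omega)$. Put $g=g_0+f(a)-f(a')$. Then
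\[
\Psi_g(a',\omega)=\Psi_{g_0}(a',\omega)-f(a')+\sum_ap_V(a)f(a)\ge\zeta .\qedhere
\]
\end{proof}

Let $V$ meet $A$. Choose real numbers $\zeta_u<\lambda_V(p^u)$ with $\sum_uq(u)\zeta_u>\Lambda$, and let $g_u$ be given by Lemma \ref{dual}. Set $g_u=0$ on the label $\bot$. For competing words $\bx'_V$, let $\Theta^V(\bx,\bx'_V)$ be the indicator that the record $z^n$ satisfies
\[
\sum_{i=1}^n\eta^{-1}g_{u(i)}(x_{V,i},x'_{V,i},x_{V^c,i},z_i)\le0 ,
\]
where $u(i)$ is the label of the block containing position $i$.

\subsection{Properties of the tests}
The rest of the achievability proof uses only the following properties.

\begin{definition}\label{system}
Let $A\subseteq W\subseteq[T]$ and $c>0$, and let $\bx=(\bx_k)_{k\in W}$. A \emph{test system on $W$ with exponent $c$} consists of positive unital maps $\Phi_\bx$ into matrices of size $N$, tests $\bbT_\bx$ that commute with the record, and $\{0,1\}$-valued functions $\Theta^V(\bx,\bx'_V)$ of the record for the sets $V\subseteq W$ that meet $A$. With $\bx':=(\bx'_V,\bx_{W\setminus V})$, we require for all large $n$:
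\begin{align}
\bbE_{\bx_V}\bbT_\bx&\preceq e^{-n(R_V+c)}\bbI\qquad(\emptyset\ne V\subseteq A),\tag{P1}\label{P1}\\
\bbE\,\Phi_\bx(\bbI-\bbT_\bx)&\preceq e^{-cn}\bbI,\tag{P2}\label{P2}\\
\Theta^V(\bx,\bx'_V)+\Theta^V(\bx',\bx_V)&\succeq\bbI,\tag{P3}\label{P3}\\
\bbE_\bx\Phi_\bx\big(\Theta^V(\bx,\bx'_V)\big)&\preceq e^{-cn}\bbI\qquad\text{for every }\bx'_V.\tag{P4}\label{P4}
\end{align}
\end{definition}

To respect the input constraints, a sender replaces any word of excessive cost by a fixed word of zero cost. From now on, $\Phi_\bx$ includes this replacement.

\begin{lemma}\label{exist}
These maps $\Phi_\bx$ belong to a test system on $[T]$ with a positive exponent.
\end{lemma}
\begin{proof}
The input constraints are strict, so a replacement has exponentially small probability by Hoeffding's inequality. We may therefore ignore it in \eqref{P2} and \eqref{P4}.

Property \eqref{P3} follows from the antisymmetry of $g_u$. For \eqref{P4}, apply Lemma \ref{conc} with single positions as groups and $\mu=1$. Its hypothesis is \eqref{score}, and we take a small $t<\sum_uq(u)\zeta_u-\Lambda$.

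For each fixed $\bx_{A^c}$, apply Lemma \ref{simul} with $N_k=\lceil e^{n(R_k+\gamma)}\rceil$ and $\eps=e^{-c_0n/2}$. By \eqref{II} we can take $\beta=2^Te^{-n\gamma}$. Then \eqref{s1} gives \eqref{P1}, while \eqref{s2} and \eqref{I} give \eqref{P2}. Finally, pinch $\bbT_\bx$ with respect to the record. This preserves \eqref{P1}. It does not change $\Phi_\bx(\bbT_\bx)$, because all outputs are block diagonal in the record.
\end{proof}

\section{Achievability part of Theorem \ref{main}}\label{S7}
Let $P$ protect $A$. Mix $P$, with a small weight, with the law under which every sender uses a fixed letter of zero cost. The result still protects $A$, meets the input constraints strictly, and is frozen outside $A$ if $P$ is. By Lemma \ref{elem}(ii), each $I_V$ drops by an arbitrarily small amount. By Lemma \ref{elem}(iii), the numbers $I_V$ with $V\subseteq A$ are positive. Since the capacity regions are closed, it suffices to achieve the rates fixed in Section \ref{prep}.

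\subsection{Senders with zero rate}
A sender outside $A$ transmits a word chosen privately from a short list. The receiver need not be able to identify this word. The next lemma absorbs such a sender into the channel.

\begin{lemma}\label{absorb}
Suppose that we have a test system on $W$ with exponent $c$, and let $k\in W\setminus A$. Put $K=\lceil e^{cn/4}\rceil$. There are words $\by_1,\dots,\by_K$ of sender $k$ such that the maps $\widetilde\Phi_\bx=K^{-1}\sum_j\Phi_{\bx,\by_j}$ belong to a test system on $W\setminus\{k\}$ with exponent $c/5$.
\end{lemma}
\begin{proof}
Draw the words independently. Put $S_\bx=\sum_j\bbT_{\bx,\by_j}$, and define
\[
\widetilde\bbT_\bx=\bbI-(\bbI+KS_\bx)^{-1},\qquad
\widetilde\Theta^V(\bx,\bx'_V)=\min_j\max_{j'}\Theta_{j,j'} .
\]
Here $\Theta_{j,j}=\Theta^V((\bx,\by_j),\bx'_V)$, and $\Theta_{j,j'}=\Theta^{V\cup\{k\}}((\bx,\by_j),(\bx'_V,\by_{j'}))$ for $j'\ne j$.

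Property \eqref{P1} follows from $\widetilde\bbT_\bx\preceq KS_\bx$. For \eqref{P3}, suppose that both functions vanish at some record. Then some $(\bx,\by_j)$ beats every $(\bx',\by_{j'})$, and some $(\bx',\by_{j'})$ beats every $(\bx,\by_j)$. These two tuples contradict \eqref{P3} on $W$.

For each $j$ we have
\[
\bbI-\widetilde\bbT_\bx\preceq(\bbI+K\bbT_{\bx,\by_j})^{-1}\preceq\bbI-\bbT_{\bx,\by_j}+K^{-1}\bbI .
\]
The tests $\bbE_\bx\Phi_{\bx,\by_j}(\bbI-\bbT_{\bx,\by_j})$ are i.i.d., and their means sum to at most $Ke^{-cn}\bbI\preceq\bbI$. Fact \ref{chernoff} with $L=n^3$ then bounds the left side of \eqref{P2} by $(n^3+1)K^{-1}\bbI$.

For \eqref{P4}, label the indices by binary strings of length $O(n)$, and let $j(t)$ denote the $t$-th bit. For every $j$,
\[
\widetilde\Theta^V\le\Theta_{j,j}+\sum_t\max_{j':\,j'(t)\ne j(t)}\Theta_{j,j'} .
\]
Fix $t$ and a bit value $v$, and condition on the words $\by_{j'}$ with $j'(t)\neq v$. For $j(t)=v$, the tests $\bbE_\bx\Phi_{\bx,\by_j}(\max_{j'(t)\ne v}\Theta_{j,j'})$ are i.i.d. By \eqref{P4} on $W$, their means sum to at most $K^2e^{-cn}\bbI\preceq\bbI$. Fact \ref{chernoff} bounds their sum by $n^3\bbI$. The terms $\Theta_{j,j}$ are treated in the same way. Thus the left side of \eqref{P4} is at most $O(n^4)K^{-1}\bbI$.

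Counting all $V$ and $\bx'_V$, we have used $e^{O(n)}$ bounds. Each fails with probability at most $Ne^{2-n^3}$, so some choice of words satisfies all of them.
\end{proof}

Applying this lemma to each sender outside $A$, we reach a test system on $A$ with some exponent $c>0$. If $P$ is frozen outside $A$, all the words in each list coincide, so these senders use no randomness.

\subsection{Encoder Construction}
Fix $\kappa>0$ smaller than $c$ and smaller than every $R_k$ with $k\in A$. Put $K=\lceil e^{\kappa n}\rceil$ and $M_k=K\lfloor e^{nR_k}/K\rfloor$. For $k\in A$, draw independent words $\bx_k(m_k)$, $m_k\in[M_k]$. We divide $[M_k]$ into bins of size $K$.

\subsection{Decoding Strategy}
The receiver samples the output as in Section \ref{prep}. It then uses the POVM of Corollary \ref{tour} with $\eps=K^{-1/2}$ and
\[
\bbT_m=\bbT_{\bx(m)},\qquad\Theta_{m,m'}=\Theta^V(\bx(m),\bx_V(m')),\quad V=V(m,m').
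\]
The hypotheses of that corollary hold by \eqref{P3}, and because the tests commute with the record.

\subsection{Error Analysis}
Fix a product $\cI=\prod_{k\in A}\cI_k$ of bins, and let $m$ be uniform on $\cI$. The error under the worst admissible attack is the norm of
\begin{equation}
K^{-|A|}\sum_{m\in\cI}\Phi_{\bx(m)}(\bbI-D_m)\overset a\preceq2\Sigma_0+2K^{-1/2}\bbI+2K^{1/2}\sum_{\emptyset\ne V\subseteq A}\Sigma_V ,\label{err}
\end{equation}
where $a$ follows from \eqref{toureq}, and
\begin{align*}
\Sigma_0&=\sum_{m\in\cI}Y_0(\bx(m)),& Y_0(\bx)&=K^{-|A|}\Phi_\bx(\bbI-\bbT_\bx),\\
\Sigma_V&=\sum_{m\in\cI}\ \sum_{m':V(m,m')=V}Y_V(\bx(m),\bx_V(m')),& Y_V(\bx,\bx'_V)&=K^{-|A|}\Phi_\bx\big(\Theta^V(\bx,\bx'_V)\bbT_\bx\bbT_{\bx'}\bbT_\bx\big).
\end{align*}

We check \eqref{hyp} for $Y_V$ with $a=1/K$. The variables are the words $\bx_k$, $k\in A$, with sample size $K$, and independent copies $\bx'_k$, $k\in V$, with sample size $M_k$. Suppose that we average over $\bx_{A_0}$ and $\bx'_{V_0}$, so that the factor in \eqref{hyp} is $K^{|A_0|}\prod_{k\in V_0}M_k$.
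\begin{itemize}
\item If $V_0\ne\emptyset$, we drop $\Theta^V$ and average $\bbT_{\bx'}$ over $\bx'_{V_0}$. By \eqref{P1}, the left side of \eqref{hyp} is at most $e^{-cn}\bbI$.
\item If $V_0=\emptyset$ and $A_0\ne A$, it is at most $K^{|A_0|-|A|}\bbI\preceq K^{-1}\bbI$.
\item If $V_0=\emptyset$ and $A_0=A$, we drop $\bbT_\bx\bbT_{\bx'}\bbT_\bx$. By \eqref{P4}, it is at most $e^{-cn}\bbI$.
\end{itemize}
Both omissions are valid because the two positive factors commute. The first case is where a simultaneous test is needed, since $V_0$ may be any nonempty subset of $V$. As $e^{-cn}\le1/K$ for large $n$, \eqref{hyp} holds. It also holds for $Y_0$, by the second case and \eqref{P2}.

In $\Sigma_V$, the words $\bx_k(m_k)$ and $\bx_k(m'_k)$ come from the same codebook. To separate them, choose for each $k\in V$ a bit position and a bit value. Keep the pairs in which $m_k$ has that value at that position and $m'_k$ does not. There are $O(n^T)$ choices, and each pair in $\Sigma_V$ is kept for at least one of them. For a given choice, the primed and unprimed words are independent samples. All terms are positive, so Lemma \ref{sample} with $L=n^3$ gives
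\[
\|\Sigma_0\|,\ \|\Sigma_V\|=O(n^{7T})/K ,
\]
except with probability $e^{O(n^2)-n^3}$. There are only $e^{O(n)}$ products of bins. Hence we can fix codebooks for which \eqref{err} has norm $O(n^{7T})K^{-1/2}$ for every $\cI$.

If every index is used as a message, the senders in $A$ are deterministic and the average error tends to zero. This proves $\cR_d\supseteq\cR_d^\star$. Alternatively, let the bins be the messages, and let each sender pick an index uniformly in its bin. Then the maximal error tends to zero, and each rate drops by $\kappa$. Since $\kappa$ can be arbitrarily small, $\cR_p^{\max}\supseteq\cR_p^\star$. \hfill$\blacksquare$

\section{Converse part of Theorem \ref{main}}\label{S8}
\subsection{Product attacks}
\begin{lemma}\label{prod}
Suppose that a code has average error at most $e$ under all admissible attacks. Let $\omega_1,\dots,\omega_n\in\cK$ satisfy $\sum_i\ell(\omega_i)\le n(\Lambda-\delta)$ with $\delta>0$. Then its average error on the channel $x^n\mapsto\bigotimes_i\rho_{x_i,\omega_i}$ is at most $e+C_0/(\delta\sqrt n)$, where $C_0$ depends only on $\sup h+\|H\|$.
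\end{lemma}
\begin{proof}
By continuity, it suffices to treat points $\omega_i$ that are finite mixtures of pairs $(s,\sigma)$, with total cost at most $n(\Lambda-\delta/2)$. Draw the pairs $(s_i,\sigma_i)$ independently. The measured cost of $\bigotimes_i\sigma_i$ is a sum of independent bounded variables. By Chebyshev's inequality it exceeds $n\Lambda$ with probability $O(1/(n\delta^2))$. Project $\bigotimes_i\sigma_i$ onto the admissible subspace for $s^n$. The resulting subnormalized state causes error at most $e$. Fact \ref{gentle} and Jensen's inequality bound the effect of the projection.
\end{proof}

Consider codes that achieve $R$ under average error. Pass to a subsequence along which each $M_k$ either is constant or tends to infinity, and let $A$ be the set of senders of the second kind. Then $R_k=0$ for $k\notin A$, and we may assume $A\ne\emptyset$. For each $k\notin A$ we keep only one message, which multiplies the error by at most a constant.

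Let $P_n$ be the input law in which $u=i$ is uniform on $[n]$ and $p^i$ is the distribution of the $i$-th input letter under uniform messages. If the encoders are deterministic, $P_n$ is frozen outside $A$. We write $M_V=\prod_{k\in V}M_k$.

\subsection{Symmetrization cost of the code}
We claim that
\begin{equation}
\liminf_n\Lambda_V(P_n)\ge\Lambda\qquad\text{for every }V\text{ that meets }A.\label{c1}
\end{equation}
The argument is the imitation attack of \cite{Eri,CN,Gub}. Suppose that $\Lambda_V(P_n)\le\Lambda-2\delta$ for some $\delta>0$ and infinitely many $n$. For each position $i$, take a family $(\omega_{i,a})_a$ that attains $\lambda_V(p^i)$. Call $\bx_V$ \emph{cheap} if $\sum_i\ell(\omega_{i,x_{V,i}})\le n(\Lambda-\delta)$. By Markov's inequality, the words of the senders in $V$ are cheap with probability $\pi\ge\delta/\Lambda$.

The jammer simulates these senders to draw $(m'_V,\bx'_V)$, conditioned on being cheap. It then uses $\omega_{i,x'_{V,i}}$ at position $i$. By Lemma \ref{prod}, the error tends to zero.

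Now condition also on the true words being cheap. The pairs $(m_V,\bx_V)$ and $(m'_V,\bx'_V)$ are then i.i.d., and by \eqref{sym} the output is unchanged when they are exchanged. So the conditional error is at least $\frac12\Pr\{m_V\neq m'_V\}\ge\frac12(1-1/(\pi M_V))$. The unconditional error is therefore at least $\frac12(\pi-1/M_V)$. Since $M_V\to\infty$, this is a contradiction, and \eqref{c1} follows.

\subsection{Bounds on the rates}
Fix $\gamma\in(0,1)$ and $\emptyset\neq V\subseteq A$. Let $(\omega_i)$ attain $I_V(P_n,(1-\gamma)\Lambda)$. By Lemma \ref{prod}, the error $e_n$ on the corresponding product channel tends to zero. Hence
\[
(1-e_n)\log M_V-\log2\overset a\le I[X_V^n;B^n|X^n_{V^c}]\overset b\le\sum_iI_V(p^i,\omega_i)\overset c\le n\big(I_V(P_n,\Lambda)+\gamma\log|\cX|\big).
\]
Here $a$ follows from Fano's inequality, data processing and the independence of the senders. Step $b$ follows from subadditivity of entropy on a product channel, and $c$ follows from Lemma \ref{elem}(ii).

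By \eqref{c1} we have $\Lambda_A^p\ge\Lambda$, and for deterministic encoders $\Lambda^d_A\ge\Lambda$. Under the relevant hypothesis of Theorem \ref{main}, the inequality is strict. So some $P^*$ protects $A$, and in the deterministic case $P^*$ can be taken frozen outside $A$. By \eqref{c1} again, $P'_n=(1-\gamma)P_n+\gamma P^*$ protects $A$ for large $n$. Lemma \ref{elem}(ii) now gives, for large $n$,
\[
R_V\le I_V(P'_n,\Lambda)+\gamma'\quad(\emptyset\ne V\subseteq A),\qquad\gamma':=\gamma(2\log|\cX|+1).
\]
Thus the tuple with entries $\max\{R_k-\gamma',0\}$ belongs to $\cR_A(P_n')$. Letting $\gamma\to0$, we get $R\in\cR_p^\star$, and $R\in\cR_d^\star$ in the deterministic case. Together with Lemma \ref{elem}(iv), this completes the proof of Theorem \ref{main}. \hfill$\blacksquare$

\subsection{Proof of Corollary \ref{pos}}
If $\Lambda<\Lambda^*$, some $P$ protects $[T]$. By Lemma \ref{elem}(iii), the subset $\cR_{[T]}(P)$ of $\cR_d$ has nonempty interior. Conversely, if $\cR_p$ has nonempty interior, some tuple with all entries positive is achievable. Then \eqref{c1} holds with $A=[T]$, so $\Lambda\le\Lambda^*$. This proves (i).

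For an unconstrained jammer, every $\Lambda_V(P)$ is $0$ or $\infty$, so $\Lambda$ is not a threshold. If some $V$ is symmetrizable under the uniform distribution, then $\lambda_V(p)=0$ for all $p$, and $\Lambda^*=0$. Otherwise, mix letters of zero cost with the uniform distribution, giving the latter a small weight. This is an input law with $\Lambda_V=\infty$ for all $V$, so $\Lambda^*=\infty$. Now (ii) follows from (i). \hfill$\blacksquare$

\section{Conclusion}
We have obtained single-letter keyless capacity regions for the CQ-AVMAC with any number of senders, at all but finitely many jamming budgets. The parameter set is arbitrary, and the jammer may entangle its finite-dimensional inputs. The decoder combines universal independence tests with pairwise tests that use only a small random sample of the output. Lemma \ref{iso} supplies both the simultaneous test and the final measurement.

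At the threshold budgets we have proved only the inner bounds. We have not treated quantum inputs, infinite-dimensional quantum jammers, or deterministic encoders under maximal error.

\appendices
\section{Proof of Lemma \ref{elem}}\label{A1}
The function $I_V(p,\cdot)$ is continuous and convex on $\cK$, with values in $[0,\log|\cX|]$. The set $\cK$ contains a point $\omega_0$ with $\ell(\omega_0)=0$.

(i) This is Lagrange duality. Slater's condition holds at $\omega_u=\omega_0$.

(ii) Replacing each $\omega_u$ by $(1-\gamma)\omega_u+\gamma\omega_0$ shows that, for every $\Lambda'>0$,
\[
I_V(P,(1-\gamma)\Lambda')\le(1-\gamma)I_V(P,\Lambda')+\gamma\log|\cX| .
\]
The choice $\Lambda'=\Lambda$ gives the first claim. For the second, take $\Lambda'=\Lambda/(1-\gamma)$ and note that $I_V((1-\gamma)P+\gamma P^*,\Lambda)\ge(1-\gamma)I_V(P,\Lambda')$.

(iii) Suppose that $I_V(P,\Lambda)=0$, with minimizer $(\omega_u)$. Then $\rho_{(a,y),\omega_u}$ does not depend on $a$ within the support of $p^u$. So the constant family $\omega_u$ symmetrizes $V$ under $p^u$, and $\Lambda_V(P)\le\Lambda$.

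(iv) Let $P$ protect $A$. For each nonempty $V\subseteq A$, fix an optimal $\mu_V$ in (i). For each $V$ that meets $A$, truncate the numbers $\lambda_V(p^u)$ at a finite level so high that their average still exceeds $\Lambda$. Consider the averages of these truncated numbers, of the numbers $\phi_u^V(\mu_V)$, and of the $T$ input costs. There are at most $2(2^T-1)+T$ of them. By Carath\'eodory's theorem, a distribution on at most $2^{T+1}+T-1$ of the letters $u$ has the same averages. The new law protects $A$, and it is frozen outside $A$ if $P$ is. By (i), no $I_V$ with $V\subseteq A$ has decreased. \hfill$\blacksquare$

\section{Proof of Lemma \ref{sample}}\label{A2}
We use induction on $r$, the case $r=0$ being trivial. Draw the copies of $z_r$, and let $Y'(z_1,\dots,z_{r-1})$ be the sum of $Y$ over them. Fix $I\subseteq[r-1]$ and values of the variables in $[r-1]\setminus I$. By \eqref{hyp} for $I$, the operator $a^{-1}(\prod_{j\in I}M_j)\bbE_{z_I}Y'$ is a sum of i.i.d.\ tests. By \eqref{hyp} for $I\cup\{r\}$, its mean is at most $\bbI$. Fact \ref{chernoff} bounds it by $L\bbI$, except with probability $Ne^{2-L}$.

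There are at most $(Z+1)^{r-1}$ choices of $I$ and of the fixed values. Hence, except with probability $(Z+1)^{r-1}Ne^{2-L}$, the function $Y'$ satisfies \eqref{hyp} with $aL$ in place of $a$. The induction hypothesis applied to $Y'$ completes the proof. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{BBT} D. Blackwell, L. Breiman, and A. J. Thomasian, ``The capacities of certain channel classes under random coding,'' \emph{Ann. Math. Statist.}, vol. 31, pp. 558--567, 1960.
\bibitem{Ahl78} R. Ahlswede, ``Elimination of correlation in random codes for arbitrarily varying channels,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol. 44, pp. 159--175, 1978.
\bibitem{Eri} T. Ericson, ``Exponential error bounds for random codes in the arbitrarily varying channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, pp. 42--48, 1985.
\bibitem{CN} I. Csisz\'ar and P. Narayan, ``The capacity of the arbitrarily varying channel revisited: positivity, constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, pp. 181--193, 1988.
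\bibitem{AB} R. Ahlswede and V. Blinovsky, ``Classical capacity of classical-quantum arbitrarily varying channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, pp. 526--533, 2007.
\bibitem{BDNW} H. Boche, C. Deppe, J. N\"otzel, and A. Winter, ``Fully quantum arbitrarily varying channels: random coding capacity and capacity dichotomy,'' arXiv:1801.04572, 2018.
\bibitem{CYB} M. X. Cao, Y. Yao, and M. Berta, ``Channel coding against quantum jammers via minimax,'' arXiv:2505.11362, 2025.
\bibitem{Jahn} J.-H. Jahn, ``Coding of arbitrarily varying multiuser channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, pp. 212--226, 1981.
\bibitem{Gub} J. A. Gubner, ``On the deterministic-code capacity of the multiple-access arbitrarily varying channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 36, pp. 262--275, 1990.
\bibitem{AC} R. Ahlswede and N. Cai, ``Arbitrarily varying multiple-access channels I: Ericson's symmetrizability is adequate, Gubner's conjecture is true,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, pp. 742--749, 1999.
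\bibitem{SBDP} N. Sangwan, M. Bakshi, B. K. Dey, and V. M. Prabhakaran, ``Byzantine multiple access channels, Part I: Reliable communication,'' arXiv:2211.12769, 2022.
\bibitem{GH} J. A. Gubner and B. L. Hughes, ``Nonconvexity of the capacity region of the multiple-access arbitrarily varying channel subject to constraints,'' \emph{IEEE Trans. Inf. Theory}, vol. 41, pp. 3--13, 1995.
\bibitem{PS} U. Pereg and Y. Steinberg, ``The capacity region of the arbitrarily varying MAC: with and without constraints,'' arXiv:1901.00939, 2019.
\bibitem{DWH} A. Dasgupta, N. A. Warsi, and M. Hayashi, ``Universal tester for multiple independence testing and classical-quantum arbitrarily varying multiple access channel,'' arXiv:2409.05619, 2024.
\bibitem{LMRSS} T. Lee, R. Mittal, B. W. Reichardt, R. \v{S}palek, and M. Szegedy, ``Quantum query complexity of state conversion,'' in \emph{Proc. 52nd IEEE FOCS}, 2011, pp. 344--353.
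\bibitem{BJY} A. Belovs, S. Jeffery, and D. Yolcu, ``Taming quantum time complexity,'' \emph{Quantum}, vol. 8, 1444, 2024.
\bibitem{Sen} P. Sen, ``Unions, intersections and a one-shot quantum joint typicality lemma,'' \emph{S\={a}dhan\={a}}, vol. 46, 57, 2021.
\bibitem{Wilde} M. M. Wilde, ``Quantum simultaneous decoding via pretty-good measurements of tilted states,'' arXiv:2610.15955, 2026.
\bibitem{KN} T. Kubo and H. Nagaoka, ``Information-spectrum general formulas for the capacity region of classical-quantum multiple access channels,'' arXiv:2611.07462, 2026.
\bibitem{KV} J. H. Kim and V. H. Vu, ``Concentration of multivariate polynomials and its applications,'' \emph{Combinatorica}, vol. 20, pp. 417--434, 2000.
\bibitem{Hay09} M. Hayashi, ``Universal coding for classical-quantum channel,'' \emph{Commun. Math. Phys.}, vol. 289, pp. 1087--1098, 2009.
\bibitem{AW} R. Ahlswede and A. Winter, ``Strong converse for identification via quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, pp. 569--579, 2002.
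\bibitem{Tropp} J. A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol. 12, pp. 389--434, 2012.
\bibitem{Win} A. Winter, ``Coding theorem and strong converse for quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, pp. 2481--2485, 1999.
\bibitem{Mat} W. Matthews, ``A linear program for the finite block length converse of Polyanskiy--Poor--Verd\'u via nonsignaling codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, pp. 7036--7044, 2012.
\bibitem{Sion} M. Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol. 8, pp. 171--176, 1958.
\end{thebibliography}
\end{document}
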